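\documentclass{amsart}

\usepackage{amsthm,amssymb,mathtools}

\DeclareMathOperator{\ME}{\mathsf{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cauchy}{\mathcal{C}(1)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\allowdisplaybreaks

\begin{document}

\title[A short proof of the Cauchy limit]{Gaussian Volterra processes with power-type kernels: a short proof of the Cauchy limit for the drift estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G15, 60G18, 60G22, 62F12}


\keywords{Gaussian Volterra process, non-ergodic Ornstein--Uhlenbeck process, drift estimation, Cauchy distribution}

\begin{abstract}
We consider the Ornstein--Uhlenbeck process with drift parameter $\theta>0$, started at zero and driven by the Gaussian Volterra process with kernel $s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du$, where $\alpha>-\frac12$, $\gamma>-1$ and $\alpha+\beta+\gamma>-\frac32$. Mishura, Ralchenko and Shklyar proved that the least-squares-type estimator of $\theta$ is asymptotically Cauchy, with three different normalizations according to the sign of $\gamma+\frac12$. We give a short elementary proof of their theorem for this whole range of parameters, with the same rates and constants. It rests on one comparison with the case $\alpha=\beta=0$, which serves all three regimes and requires no hypergeometric functions.
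\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Fractional Brownian motion with Hurst index $H>\frac12$ can be written as the integral, with respect to a Wiener process $W$, of a kernel built from three power functions, see \cite{NVV}. All three exponents are determined by $H$. Mishura and Shklyar \cite{MS} let them vary independently and studied the process
\begin{equation}\label{eq:X}
X_t=\int_0^t K(t,s)\,dW_s,\qquad
K(t,s)=s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du,
\end{equation}
where
\begin{equation}\label{eq:cond}
\alpha>-\frac12,\qquad \gamma>-1,\qquad
\rho\coloneqq\alpha+\beta+\gamma+\frac32>0.
\end{equation}
This process is still self-similar, but its increments are in general not stationary.

Suppose that $X$ is the noise in the equation $dZ_t=\theta Z_t\,dt+dX_t$, $Z_0=0$, and that $\theta>0$ has to be estimated. Cauchy limits in explosive models of this kind go back to White \cite{White} and Anderson \cite{Anderson}, who worked in discrete time. In particular, Anderson reduced the estimation error to a ratio of two exponentially weighted averages of the noise; see \cite{Blumensaat} for a recent extension to dependent innovations. In continuous time, fractional Brownian noise with $H>\frac12$ was treated in \cite{BEO}. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} gave sufficient conditions for a general Gaussian noise, and these were adapted to power normalizations in \cite{AAE}. Such conditions take as hypotheses the asymptotics of the variance of
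\[
V_T=\int_0^T e^{-\theta(T-t)}\,dX_t
\]
and of its covariances with $X_s$, so that this work has to be done for each particular noise.

For the process \eqref{eq:X} under the conditions \eqref{eq:cond}, the Cauchy limit was obtained by Mishura, Ralchenko and Shklyar \cite[Theorem~4.3]{MRS}. Their proof, the only one known to us, follows the scheme of \cite{EEO}. L'H\^opital's rule turns the variance of $V_T$ into a double integral, which is expressed through the Gauss hypergeometric function. The cases $\gamma<-\frac12$, $\gamma=-\frac12$ and $\gamma>-\frac12$ correspond to the three types of behavior of this function at the point $1$, and each needs its own passage to the limit. A further computation gives the covariances, from which one deduces joint convergence of the normalized $V_T$ with an arbitrary functional of $X$.

Here we give a simpler proof of the same theorem. We keep the reduction to a ratio of two Gaussian variables, but handle the variance differently. Once time is rescaled to $[0,1]$, the squared Wiener kernel of $V_T$ converges to a multiple of $z^{2\alpha}(1-z)^{2\gamma}$. The three regimes arise only because this function need not be integrable at $z=1$. Near that point, however, the powers with exponents $\alpha$ and $\beta$ equal $1+O(1-z)$. If we subtract the same squared kernel with $\alpha=\beta=0$, the singularity improves to $(1-z)^{2\gamma+1}$, and dominated convergence applies for every $\gamma>-1$. The subtracted term is the integral over $[0,T]$ of one fixed function, from which the three rates are read off. The majorant used in this argument also gives the asymptotic independence of numerator and denominator, so no covariance has to be evaluated. Beyond textbook facts, we use only the existence of a continuous modification of $X$, which is part of the setting. H\"older continuity, Young integration and almost sure growth bounds are not needed.

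Section~\ref{s:2} records the basic properties of $X$. In Section~\ref{s:3} we state and prove the limit theorem. The comparison just described concerns deterministic integrals only and is carried out in Appendix~\ref{s:A}.

\section{Basic properties of the process $X$}\label{s:2}

Throughout the paper the conditions \eqref{eq:cond} hold and $\theta>0$. The letter $C$ stands for finite constants that depend only on $\alpha,\beta,\gamma,\theta$, and $\|\cdot\|$ is the norm in $L_2(\Omega)$ or in $L_2(0,\infty)$. We put $K(t,s)=0$ for $s\ge t$.

Let us recall why $K(1,\cdot)$ is square integrable. By \eqref{eq:cond}, there is $b\le\beta$ with $-\alpha-\gamma-\frac32<b<-\gamma-1$. Then for $0<s<1$
\[
K(1,s)\le s^\alpha\int_s^\infty u^b(u-s)^\gamma\,du=Cs^{\alpha+b+\gamma+1},
\]
and the last exponent exceeds $-\frac12$. Since $K(at,as)=a^{\rho-1/2}K(t,s)$ for $a>0$, the process $X$ is self-similar with exponent $\rho$, and
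\begin{equation}\label{eq:norm}
\|X_t\|=t^\rho\|X_1\|,\qquad 0<\|X_1\|<\infty.
\end{equation}
Under \eqref{eq:cond}, $X$ has a modification that is continuous on $[0,\infty)$ \cite[Theorem~6]{MS}. As in \cite{MRS}, we always take this modification.

We shall use the stochastic Fubini theorem in its simplest form: if $\varphi$ is measurable and $\int_0^\infty|\varphi(t)|\,t^\rho\,dt<\infty$, then
\begin{equation}\label{eq:fubini}
\int_0^\infty\varphi(t)X_t\,dt
=\int_0^\infty\left(\int_s^\infty\varphi(t)K(t,s)\,dt\right)dW_s
\quad\text{a.s.}
\end{equation}
Indeed, by \eqref{eq:norm} the left-hand side converges absolutely, both a.s.\ and as an $L_2(\Omega)$-valued Bochner integral, and the Wiener isometry commutes with Bochner integrals. In particular,
\begin{equation}\label{eq:eta}
\eta_\infty\coloneqq\int_0^\infty e^{-\theta t}X_t\,dt=\int_0^\infty k(s)\,dW_s
\end{equation}
for a strictly positive function $k\in L_2(0,\infty)$. Thus $\eta_\infty$ is a centered Gaussian variable with $0<\ME\eta_\infty^2<\infty$.

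\section{Asymptotic distribution of the drift parameter estimator}\label{s:3}

Let $Z$ be the continuous solution of the equation
\begin{equation}\label{eq:Z}
Z_t=\theta\int_0^tZ_s\,ds+X_t,\qquad t\ge0.
\end{equation}
Given its trajectory on $[0,T]$, the parameter $\theta$ is estimated, as in \cite{EEO,MRS}, by
\[
\hat\theta_T=\frac{Z_T^2}{2\int_0^TZ_t^2\,dt}.
\]
The denominator is a.s.\ positive, because it can vanish only if $X_T=0$. We write $\dto$ for convergence in distribution and $\cauchy$ for a random variable with density $\frac1{\pi(1+x^2)}$, $x\in\mathbb R$.

\begin{thm}[{\cite[Theorem~4.3]{MRS}}]\label{th:main}
Assume \eqref{eq:cond}, and let $\theta>0$. Then
\[
\frac{e^{\theta T}}{r_T}\left(\hat\theta_T-\theta\right)
\dto\frac{2\kappa}{\sqrt{\ME\eta_\infty^2}}\,\cauchy,
\quad\text{as }T\to\infty,
\]
where $r_T$ and $\kappa$ are defined as follows.
\begin{enumerate}
\item For $-1<\gamma<-\frac12$,
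\[
r_T=T^{\alpha+\beta},\qquad
\kappa=\frac1{\theta^{\gamma+3/2}}
\sqrt{\frac{\Gamma(\gamma+1)\Gamma(-2\gamma-1)\Gamma(2\gamma+2)}{\Gamma(-\gamma)}}.
\]
\item For $\gamma=-\frac12$,
\[
r_T=T^{\alpha+\beta}\sqrt{\log T},\qquad \kappa=\frac1\theta.
\]
\item For $\gamma>-\frac12$,
\[
r_T=T^{\alpha+\beta+\gamma+1/2},\qquad
\kappa=\frac1\theta\sqrt{\frac{\Gamma(2\alpha+1)\Gamma(2\gamma+1)}{\Gamma(2\alpha+2\gamma+2)}}.
\]
\end{enumerate}
\end{thm}

We prepare the proof with two lemmata. Put
\begin{equation}\label{eq:V}
\xi=\theta\eta_\infty,\qquad
V_T=X_T-\theta\int_0^Te^{-\theta(T-t)}X_t\,dt.
\end{equation}
This is the variable $V_T$ of the introduction, integrated by parts; we take \eqref{eq:V} as its definition. The first lemma is a variant of \cite[Lemma~2.3]{EEO}. We derive it by splitting $Z$ into a pure exponential and a remainder that depends on the future of the noise. This device is familiar from explosive autoregressions, where the remainder is the non-causal solution, cf.\ \cite[Section~3.1]{BD}.

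\begin{lemma}\label{l:repr}
For all $T>0$,
\begin{equation}\label{eq:repr}
Z_T^2-2\theta\int_0^TZ_t^2\,dt=2\xi e^{\theta T}V_T+R_T,
\quad\text{where }\ME|R_T|\le C(1+T)^{2\rho+1}.
\end{equation}
Furthermore, $D_T\coloneqq2\theta e^{-2\theta T}\int_0^TZ_t^2\,dt\to\xi^2$ in probability, as $T\to\infty$.
\end{lemma}

\begin{proof}
The solution of \eqref{eq:Z} is $Z_t=X_t+\theta\int_0^te^{\theta(t-s)}X_s\,ds$. Hence
\[
Y_t\coloneqq Z_t-\xi e^{\theta t}=X_t-\theta\int_0^\infty e^{-\theta s}X_{t+s}\,ds.
\]
By \eqref{eq:norm} and Minkowski's inequality,
\begin{equation}\label{eq:poly}
\|Y_t\|+\|V_t\|\le C(1+t)^\rho.
\end{equation}
According to \eqref{eq:Z}, the function $e^{\theta t}(Z_t-X_t)$ vanishes at zero and has derivative $\theta e^{\theta t}(2Z_t-X_t)$. Integrating over $[0,T]$, we get
\[
e^{\theta T}Z_T-2\theta\int_0^Te^{\theta t}Z_t\,dt=e^{\theta T}V_T.
\]
Therefore, expanding the square $Y_t^2=(Z_t-\xi e^{\theta t})^2$ gives
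\[
Y_T^2-2\theta\int_0^TY_t^2\,dt
=Z_T^2-2\theta\int_0^TZ_t^2\,dt-2\xi e^{\theta T}V_T+\xi^2.
\]
This is \eqref{eq:repr} with $R_T=Y_T^2-2\theta\int_0^TY_t^2\,dt-\xi^2$, and the bound on $\ME|R_T|$ follows from \eqref{eq:poly}. Finally, by \eqref{eq:repr} and \eqref{eq:poly},
\[
D_T=\left(\xi+e^{-\theta T}Y_T\right)^2-2\xi e^{-\theta T}V_T-e^{-2\theta T}R_T\to\xi^2
\]
in probability.
\end{proof}

The second lemma describes the joint behavior of the two Gaussian factors in the leading term of \eqref{eq:repr}.

\begin{lemma}\label{l:pair}
Let $N$ be a standard normal variable independent of $\eta_\infty$. Then
\[
\left(\eta_\infty,\,V_T/r_T\right)\dto(\eta_\infty,\,\kappa N),
\quad\text{as }T\to\infty.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fubini}, $V_T=\int_0^Tf_T(s)\,dW_s$, where, after integration by parts,
\[
f_T(s)=K(T,s)-\theta\int_s^Te^{-\theta(T-u)}K(u,s)\,du
=s^\alpha\int_s^Te^{-\theta(T-u)}u^\beta(u-s)^\gamma\,du.
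\]
Together with \eqref{eq:eta}, this shows that the vector $(\eta_\infty,V_T)$ is centered Gaussian. So it is enough to prove that $\ME V_T^2\sim\kappa^2r_T^2$ and $\ME(\eta_\infty V_T)=o(r_T)$.

The substitution $u=Tv$ gives $f_T(Tz)=T^{\rho-3/2}F_T(z)$, where
\begin{equation}\label{eq:F}
F_T(z)=z^\alpha\int_z^1Te^{-\theta T(1-v)}v^\beta(v-z)^\gamma\,dv,\qquad 0<z<1.
\end{equation}
Hence, by Lemma~\ref{l:A2},
\[
\ME V_T^2=T^{2\rho-2}\int_0^1F_T(z)^2\,dz\sim\kappa^2r_T^2.
\]
Next, split the integral $\ME(\eta_\infty V_T)=\int_0^Tk(s)f_T(s)\,ds$ at $s=\sqrt T$. For $T\ge4$ the Cauchy--Schwarz inequality yields
\[
|\ME(\eta_\infty V_T)|
\le\|k\|\,T^{\rho-1}\biggl(\int_0^{1/\sqrt T}F_T(z)^2\,dz\biggr)^{1/2}
+\|V_T\|\biggl(\int_{\sqrt T}^\infty k(s)^2\,ds\biggr)^{1/2}.
\]
By Lemma~\ref{l:A1}, on $(0,\frac12]$ all the functions $F_T$ are bounded by the square integrable function $C(K(1,z)+z^\alpha)$. Thus both integrals on the right tend to zero. Since $T^{\rho-1}\le r_T$ in each of the three cases and $\|V_T\|=O(r_T)$, the right-hand side is $o(r_T)$.
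\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{l:repr},
\[
\frac{e^{\theta T}}{r_T}\left(\hat\theta_T-\theta\right)
=\frac{\theta}{D_T}\left(2\xi\,\frac{V_T}{r_T}+\frac{e^{-\theta T}R_T}{r_T}\right).
\]
Here $D_T\to\xi^2$ in probability, and $\xi\ne0$ a.s. The last term in parentheses tends to zero in $L_1(\Omega)$, because $\ME|R_T|/r_T$ grows at most polynomially. By Lemma~\ref{l:pair}, Slutsky's theorem and the continuous mapping theorem, the whole expression converges in distribution to
\[
\frac{2\theta\kappa N}{\xi}
=\frac{2\kappa}{\|\eta_\infty\|}\cdot\frac{N}{\eta_\infty/\|\eta_\infty\|}.
\]
The last factor is a ratio of independent standard normal variables, so it has the law of $\cauchy$.
\end{proof}

\begin{remark}
The strong consistency of $\hat\theta_T$ \cite[Theorem~4.2]{MRS} was not used above. For completeness we give its proof, which is essentially that of \cite[Theorem~2.1]{EEO}. By Fernique's theorem \cite{Fernique}, the supremum norm of a continuous centered Gaussian process on $[0,1]$ has finite expectation. Self-similarity then shows that $\sum_n e^{-\theta n}\sup_{t\le n+1}|X_t|$ has finite expectation, whence $e^{-\theta t}X_t\to0$ a.s. Consequently,
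\[
\zeta_t\coloneqq e^{-\theta t}Z_t=e^{-\theta t}X_t+\theta\int_0^te^{-\theta s}X_s\,ds\to\xi\quad\text{a.s.}
\]
By dominated convergence, $D_T=\int_0^T2\theta e^{-2\theta x}\zeta_{T-x}^2\,dx\to\xi^2$ a.s., and so $\hat\theta_T=\theta\zeta_T^2/D_T\to\theta$ a.s.
\end{remark}

\appendix

\section{The rescaled kernel and related integrals}\label{s:A}

This appendix contains the two facts about the positive functions \eqref{eq:F} that were used in Lemma~\ref{l:pair}. As before, \eqref{eq:cond} holds and $\theta>0$.

\begin{lemma}\label{l:A1}
For all $T>0$ and $z\in(0,1)$,
\begin{equation}\label{eq:major}
F_T(z)\le C\left(\frac{K(1,z)}{1-z}+z^\alpha(1-z)^\gamma\right).
\end{equation}
Moreover, $F_T(z)\to\theta^{-1}z^\alpha(1-z)^\gamma$ for every $z\in(0,1)$, as $T\to\infty$.
\end{lemma}

\begin{proof}
Split the integral in \eqref{eq:F} at the midpoint of $(z,1)$. The left half contributes at most $Te^{-\theta T(1-z)/2}K(1,z)$. This quantity tends to zero and, since $xe^{-x}\le1$, never exceeds $\frac{2K(1,z)}{\theta(1-z)}$. After the substitution $y=T(1-v)$, the right half contributes
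\[
z^\alpha(1-z)^\gamma\int_0^{T(1-z)/2}e^{-\theta y}
\left(1-\frac yT\right)^\beta\left(1-\frac{y}{T(1-z)}\right)^\gamma dy.
\]
Both expressions in large parentheses lie in $[\frac12,1]$ and tend to $1$ for fixed $y$. Hence the last integral is at most $C$ and tends to $1/\theta$.
\end{proof}

\begin{lemma}\label{l:A2}
With $r_T$ and $\kappa$ from Theorem~\ref{th:main},
\[
T^{2\rho-2}\int_0^1F_T(z)^2\,dz\sim\kappa^2r_T^2,\quad\text{as }T\to\infty.
\]
\end{lemma}

\begin{proof}
Let $G_T$ be the function \eqref{eq:F} with $\alpha=\beta=0$ and the same $\gamma$, that is,
\[
G_T(z)=T^{-\gamma}g\bigl(T(1-z)\bigr),\qquad
g(x)=\int_0^xe^{-\theta y}(x-y)^\gamma\,dy.
\]
The triple $(0,0,\gamma)$ satisfies \eqref{eq:cond}, and its kernel at $(1,z)$ equals $(1-z)^{\gamma+1}/(\gamma+1)$. So Lemma~\ref{l:A1} gives
\[
G_T(z)\le C(1-z)^\gamma,\qquad G_T(z)\to\theta^{-1}(1-z)^\gamma.
\]
Taking $z=\frac12$, we see that the locally bounded function $g$ satisfies
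\begin{equation}\label{eq:g}
g(x)\sim x^\gamma/\theta,\quad\text{as }x\to\infty.
\end{equation}

We claim that $|F_T^2-G_T^2|$ has an integrable majorant on $(0,1)$ that does not depend on $T$. On $(0,\frac12]$ we can take $C(K(1,z)^2+z^{2\alpha}+1)$, by \eqref{eq:major}. For $\frac12\le z\le v\le1$ we have $|z^\alpha v^\beta-1|\le C(1-z)$. Hence $|F_T(z)-G_T(z)|\le C(1-z)G_T(z)$ on $[\frac12,1)$, and there
\[
\left|F_T(z)^2-G_T(z)^2\right|\le C(1-z)G_T(z)^2\le C(1-z)^{2\gamma+1}.
\]
This proves the claim, since $\gamma>-1$. By dominated convergence,
\[
\int_0^1\left(F_T(z)^2-G_T(z)^2\right)dz\to\frac{I}{\theta^2},
\qquad
I\coloneqq\int_0^1\left(z^{2\alpha}-1\right)(1-z)^{2\gamma}\,dz.
\]
As $2\rho-2=2\alpha+2\beta+2\gamma+1$ and $\int_0^1G_T(z)^2\,dz=T^{-2\gamma-1}\int_0^Tg(x)^2\,dx$, we obtain, for all admissible parameters,
\begin{equation}\label{eq:key}
T^{2\rho-2}\int_0^1F_T(z)^2\,dz
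=T^{2\alpha+2\beta}\left(\int_0^Tg(x)^2\,dx+\frac{I+o(1)}{\theta^2}\,T^{2\gamma+1}\right).
\end{equation}
It remains to read off the behavior of the expression in parentheses. Below, $\mathrm B$ is the beta function.

1. If $\gamma<-\frac12$, it tends to $\int_0^\infty g(x)^2\,dx$. Write $g(x)^2$ as twice the integral over $0<y<y'<x$, and substitute $y'=y+h$, $x=y'+w$. By Tonelli's theorem,
\begin{align*}
\int_0^\infty g(x)^2\,dx
&=2\int_0^\infty e^{-2\theta y}\,dy\int_0^\infty e^{-\theta h}\int_0^\infty w^\gamma(w+h)^\gamma\,dw\,dh\\
&=\frac{\mathrm B(\gamma+1,-2\gamma-1)}{\theta}\int_0^\infty e^{-\theta h}h^{2\gamma+1}\,dh\\
&=\frac{\mathrm B(\gamma+1,-2\gamma-1)\,\Gamma(2\gamma+2)}{\theta^{2\gamma+3}}=\kappa^2.
\end{align*}

2. If $\gamma=-\frac12$, the first term is equivalent to $\theta^{-2}\log T=\kappa^2\log T$ by \eqref{eq:g}, and the second term is bounded.

3. If $\gamma>-\frac12$, the first term is equivalent to $\frac{T^{2\gamma+1}}{\theta^2(2\gamma+1)}$ by \eqref{eq:g}, while
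\[
I=\mathrm B(2\alpha+1,2\gamma+1)-\frac1{2\gamma+1}.
\]
So the sum is equivalent to $\theta^{-2}\mathrm B(2\alpha+1,2\gamma+1)\,T^{2\gamma+1}=\kappa^2T^{2\gamma+1}$.

In each case the right-hand side of \eqref{eq:key} is equivalent to $\kappa^2r_T^2$.
\end{proof}

\end{document}
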